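# The exact price of convex surrogates for uniform individual fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform individual fairness (UIF) allows at most a fraction $\alpha$ of individuals to have a similar individual whose score differs from theirs by more than $\gamma$. Kim, Ohn, Kim and Kim (2022) enforce it with a non-convex surrogate, SLIDE, and give numerical evidence that the convex hinge surrogate is inferior. We determine how large the advantage of non-convexity can be. For log-concave inputs, the worst-case excess logistic risk of the best convex surrogate is $(\kappa_\gamma+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$, where $\kappa_\gamma=\max_{c>\gamma}(1-\gamma/c)/(2\sinh c)$. The lower bound holds in the plane, for every convex surrogate and every tuning. The upper bound holds in every dimension and for every similarity seminorm, with no assumption on the labels. We also prove that a UIF model with scores in $[-F,F]$ can be made fair to every individual by changing at most a fraction $\lceil 2F/\gamma\rceil\alpha/2$ of its scores. The coefficient of $\alpha$ is optimal up to an additive $1/2$.

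## 1. Introduction

When a prediction model informs decisions about people, similar people should receive similar scores. This principle is called *individual fairness* (Dwork et al., 2012). It is often relaxed by allowing a small fraction $\alpha$ of exceptions (Rothblum and Yona, 2018). Counting exceptions requires an indicator function, so in-processing algorithms train with a *surrogate* of the constraint.

Kim et al. (2022) introduced one such relaxation, *uniform individual fairness* (UIF), and a ramp-shaped surrogate called SLIDE. They derived fairness and risk convergence rates for SLIDE. Their reason for accepting a non-convex problem is that the convex hinge surrogate misses the optimal fair model, which they support by low-dimensional examples and experiments.

This leaves two questions about how far their results can be taken. Does every convex surrogate fail, and how much risk is at stake? Can a guarantee for all but a fraction $\alpha$ of individuals be extended to everyone?

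Earlier analyses of surrogates mostly concern group fairness. Lohaus et al. (2020) show that relaxed constraints can admit unfair classifiers. Bendekgey and Sudderth (2021), Yao et al. (2024) and Khatti et al. (2025) study tighter surrogates, and Song et al. (2026) study Fisher consistency. UIF is a chance constraint, and Nemirovski and Shapiro (2006) construct conservative convex approximations of such constraints. To our knowledge, the risk lost by convex surrogates of UIF has not been bounded from either side. The second question resembles Lipschitz testing, where the distance to a Lipschitz function on the hypercube is bounded by the fraction of violated edges times a dimension-dependent factor (Jha and Raskhodnikova, 2013; Chakrabarty and Seshadhri, 2013).

We answer both questions for log-concave inputs. The results are as follows.

- We give a lower bound on the risk of every UIF model. Allowing a fraction $\alpha$ of exceptions saves at most $(\kappa_\gamma+o(1))\alpha\log(1/\alpha)$ in risk, whatever the dimension, the similarity seminorm and the labels.
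- We construct a planar problem in which every convex surrogate loses this whole amount, even if it is chosen with knowledge of the distribution and may exceed $\alpha$ by any fixed factor. The two bounds identify the price of convexity, including its constant.
- We show that a bounded UIF model agrees with a model that is fair to everyone outside a set of probability $O(\alpha)$. The constant is dimension-free and is within $1/2$ of the best possible.

## 2. Surrogate constraints for individual fairness: Review

Let $X$ take values in a compact convex set $\mathcal X\subset\mathbb R^d$ with non-empty interior, and let $Y\in\{-1,1\}$. A *model* is a Borel function $f:\mathcal X\to\mathbb R$. Its risk is
$$R(f)=\mathbf E\,\ell(Yf(X)),\qquad \ell(t)=\log(1+e^{-t}).$$

### 2.1. Fairness constraints

Similarity is measured by a seminorm $\|\cdot\|$, which may ignore sensitive directions. For fixed $\epsilon,\gamma>0$, define
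$$\omega_f(x)=\sup_{v\in\mathcal X:\ \|x-v\|\le\epsilon}|f(x)-f(v)|,\qquad \phi(f)=\mathbf P(\omega_f(X)>\gamma).$$
The UIF constraint of Kim et al. (2022), with scores compared by their absolute difference, is $\phi(f)\le\alpha$. We call $f$ *everywhere fair* if $\omega_f(x)\le\gamma$ for every $x\in\mathcal X$. The corresponding optimal risks are
$$R^\star_\alpha=\inf\{R(f):\phi(f)\le\alpha\},\qquad R^{\rm all}=\inf\{R(f):f\text{ is everywhere fair}\}.$$

### 2.2. Surrogate constraints

A non-decreasing function $\psi:[0,\infty)\to[0,\infty)$, with $\psi(\infty):=\sup\psi$, and a level $b\ge\psi(0)$ define the class
$$\mathcal F_{\psi,b}=\{f:\mathbf E\,\psi(\omega_f(X))\le b\}.$$
If $\psi$ is convex, then so is this class, because $\omega_f(x)$ is convex in $f$. Examples are the hinge $\psi(s)=(1+s-\gamma)_+$ and the linear choice $\psi(s)=s$ associated with SenSeI (Yurochkin and Sun, 2020).

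SLIDE is the non-convex choice $\psi(s)=\min\{(s-\gamma)_+/\tau,1\}$ with $b=\alpha$. Its class contains every $f$ with $\phi(f)\le\alpha$. Conversely, if $f$ is in the class, then $f'=\gamma f/(\gamma+\tau)$ has $\phi(f')\le\alpha$, and convexity of $R$ gives $R(f')\le R(f)+\tau/\gamma$. Thus SLIDE, followed by this shrinkage, attains $R^\star_\alpha$ within $\tau/\gamma$.

## 3. The price of convexity

### 3.1. Definition

Call a class $\mathcal C$ of models *$\alpha$-valid* if it contains a sequence $f_n$ such that
$$R(f_n)\to\inf_{\mathcal C}R<\infty\qquad\text{and}\qquad\limsup_n\phi(f_n)\le\alpha.$$
This is a population form of fairness consistency. It concerns only the solution of the surrogate problem, so other members of $\mathcal C$ may be unfair. Put
$$R^{\rm cvx}_\alpha=\inf\Big\{\inf_{\mathcal F_{\psi,b}}R\ :\ \psi\text{ is convex and }\mathcal F_{\psi,b}\text{ is }\alpha\text{-valid}\Big\}.$$
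The *price of convexity* is $R^{\rm cvx}_\alpha-R^\star_\alpha$. It is the advantage of SLIDE, as $\tau\to0$, over a convex surrogate whose shape and level are chosen by an oracle. Penalized training is included, since a minimizer of $R(f)+\lambda\mathbf E\psi(\omega_f(X))$ minimizes $R$ on some $\mathcal F_{\psi,b}$.

The choice $\psi(s)=(s-\gamma)_+$, $b=0$ is always valid, and its class contains all everywhere fair models. Therefore
$$R^{\rm cvx}_\alpha\le R^{\rm all}.\tag{1}$$

### 3.2. A toy example

Let $\mathcal X=[-3,3]$, $\epsilon=1$ and $Y=\operatorname{sign}X$. Let $X$ have density $\alpha/2$ on $[-1,1]$ and $(1-\alpha)/4$ elsewhere. Large multiples of $\operatorname{sign}x$ show that $R^\star_\alpha=0$. An everywhere fair model varies by at most $6\gamma$, so $R^{\rm all}\ge\ell(3\gamma)$.

A bottleneck in the input distribution can thus make arbitrarily few exceptions worth a constant amount of risk. We exclude bottlenecks by the following condition.

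**Assumption LC($\Lambda$).** $X$ has a density $p_X$ with $p\le p_X\le\Lambda p$ on $\mathcal X$, for some positive log-concave Borel function $p$.

The case $\Lambda=1$ covers uniform laws on convex bodies and truncated Gaussian laws. A constant $p$ gives the densities bounded away from zero and infinity that Kim et al. (2022) assume in their proofs.

## 4. Theoretical analysis

The constant in our main result is
$$\kappa_\gamma=\max_{c>\gamma}\frac{1-\gamma/c}{2\sinh c}.$$
Taking $c=2\gamma$ for the lower bound and using $\sinh c\ge c$ for the upper bound gives $1/(4\sinh2\gamma)\le\kappa_\gamma\le1/(8\gamma)$.

### 4.1. A risk lower bound for every UIF model

**Theorem 1 (Value of the exceptions).** *Assume LC($\Lambda$). For every model $f$ and every $L\ge1$,*
$$R(f)\ge R^{\rm all}-\Lambda\{C_L\,\phi(f)+2e^{-L}\},\qquad C_L=\kappa_\gamma L+\frac{\log L+6}{\gamma}+2.$$
*In particular, for $0<\alpha\le\gamma/e$,*
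$$R^{\rm all}-R^\star_\alpha\le\Lambda\left\{\kappa_\gamma\,\alpha\log\frac\gamma\alpha+\frac\alpha\gamma\Big(\log\log\frac\gamma\alpha+8+2\gamma\Big)\right\}.\tag{2}$$

The bound does not involve $d$, $\epsilon$, the seminorm or the size of $\mathcal X$. The model need not be bounded or smooth, so the theorem limits every learning algorithm at every sample size. The toy example shows that the dependence on $\Lambda$ cannot be removed.

### 4.2. A lower bound for every convex surrogate

**Theorem 2 (Failure of convex surrogates).** *Fix $\gamma>0$, $A\ge1$ and $\xi\in(0,1)$. There is an integer $r$ such that, for every sufficiently small $\alpha$, some problem with $d=2$, the Euclidean norm, $\epsilon=1$ and a log-concave input density has the following properties.*

*(i) The domain and the law of $(X,Y)$ are invariant under the rotation $O$ of the input by $2\pi/r$.*

*(ii) Every convex class $\mathcal C$ that is invariant under $f\mapsto f\circ O$ and is $A\alpha$-valid satisfies*
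$$\inf_{\mathcal C}R-R^\star_\alpha\ge(1-\xi)\,\kappa_\gamma\,\alpha\log(1/\alpha).$$

By (i), every class $\mathcal F_{\psi,b}$ is invariant, so one problem defeats all convex surrogates at all levels. Adding a rotation-invariant convex regularizer does not help. Combining (1), (2) and Theorem 2 gives the main result.

**Corollary 1 (Exact price of convexity).** *Fix $\gamma>0$. As $\alpha\to0$,*
$$\sup\,(R^{\rm cvx}_\alpha-R^\star_\alpha)=(\kappa_\gamma+o(1))\,\alpha\log(1/\alpha),$$
*where the supremum is over all dimensions, domains, seminorms, radii $\epsilon$ and laws satisfying LC(1). The same formula holds for $\sup\,(R^{\rm all}-R^\star_\alpha)$.*

To first order, the best convex surrogate in the worst case is therefore the one that allows no exceptions.

### 4.3. From most individuals to all individuals

**Theorem 3 (Repair).** *Assume LC($\Lambda$), let $F>0$, and put $K=\lceil2F/\gamma\rceil$. For every model $f$ with $|f|\le F$, there is an everywhere fair model $g$ with $|g|\le F$ and*
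$$\mathbf P(g(X)\ne f(X))\le\frac{\Lambda K}{2}\,\phi(f).$$
*For $\Lambda=1$, the coefficient $K/2$ cannot be replaced by a number smaller than $(K-1)/2$, even when $d=1$.*

Consequently, whenever a bounded SLIDE estimator satisfies $\phi(\hat f_n)\le\alpha+a_n$, as in Theorems 2 and 3 of Kim et al. (2022), it equals an everywhere fair model outside a set of probability $\Lambda K(\alpha+a_n)/2$.

The theorem also relates UIF to the approximate metric-fairness of Rothblum and Yona (2018). An everywhere fair $g$ satisfies $|g(x)-g(x')|\le\gamma+(\gamma/\epsilon)\|x-x'\|$ for all $x,x'$. Hence, for an independent copy $X'$ of $X$,
$$\mathbf P\big(|f(X)-f(X')|>\gamma+(\gamma/\epsilon)\|X-X'\|\big)\le\Lambda K\phi(f).$$

### 4.4. Remarks on the proofs

Removing a violation can force changes $K$ steps away, and enlarging a ball by a factor $K$ multiplies its volume by $K^d$. To avoid this loss, we split the input measure into finite arithmetic progressions with log-concave weights. Consecutive points are similar individuals, and a single nearly fair model is optimal on all progressions at once.

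This is a fixed-scale version of the localization method (Lovász and Simonovits, 1993). The idea of obtaining needles from an optimal transport potential is due to Klartag (2017); see Ohta (2018) for Finsler metrics. Their needles are segments associated with a Lipschitz function. UIF imposes no continuity, so we construct discrete needles directly. We use the formula for optimal maps of Gangbo and McCann (1996) and the Jacobian concavity argument of McCann (1997). Chains of tight constraints also appear in discrete weak KAM theory (Bernard and Buffoni, 2007).

Theorem 2 rests on symmetry. The problem has $r$ identical rare subpopulations, and the allowance $\alpha$ suffices to separate one of them from its neighbours. A convex method must treat all $r$ alike, and so it separates none.

## 5. Conclusion and discussion

For log-concave inputs, the worst-case advantage of SLIDE over all convex surrogates of UIF is asymptotically $\kappa_\gamma\alpha\log(1/\alpha)$. This extends the objection of Kim et al. (2022) from the hinge to every convex surrogate, and shows that no larger separation exists in this setting.

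The results are population statements, and the upper bounds allow all Borel models. They do not include estimation error or the approximation error of a fixed architecture. The repair in Theorem 3 uses the input distribution, and we do not give an efficient algorithm for it.

# Appendix

## A. Notations and definitions

We write $|\cdot|$ for the Euclidean norm and $\eta(x)=\mathbf P(Y=1\mid X=x)$. Under LC($\Lambda$), $\mu$ is the measure with density $p$, so that $\mu\le P_X\le\Lambda\mu$. The set $\{\omega_f>\gamma\}$ is a projection of a Borel set and is therefore Lebesgue measurable. Let $S_f$ be a Borel superset of it with the same measure. A positive sequence is *log-concave* if $w_{j+1}/w_j$ is non-increasing.

We use four standard facts.

**(F1) Alexandrov's theorem** (Villani, 2009, Theorem 14.25). Suppose that $u-C|x|^2$ is concave on an open convex set. At every point of some Borel subset $\Omega$ of full measure, $u$ has a second-order Taylor expansion, and $\nabla u|_\Omega$ is differentiable with derivative the symmetric matrix $\nabla^2u$.

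**(F2) Area formula** (Federer, 1969, 3.1.8 and 3.2.5). Let $\Omega$ be as in (F1), and let $T:\Omega\to\mathbb R^d$ be differentiable relative to $\Omega$ at every point. For Borel $E\subset\Omega$ and Borel $\varphi\ge0$,
$$\int_E\varphi(Tx)\,|\det DT(x)|\,dx=\int\varphi(z)\,\#(E\cap T^{-1}z)\,dz.$$

**(F3) Kantorovich duality** (Villani, 2009, Theorem 5.10). Let $\nu_+,\nu_-$ be finite measures of equal mass on $\mathcal X$, and let $\rho$ be a continuous cost. There are a coupling $\pi$ and continuous functions $u,v$ with $u(x)-v(y)\le\rho(x,y)$ and $\int\rho\,d\pi=\int u\,d\nu_+-\int v\,d\nu_-$.

**(F4) Mazur's lemma.** If $z_n$ are uniformly bounded measurable maps from a finite measure space to $\mathbb R^m$, then some finite convex combinations $\sum_{n\ge N}\lambda_{N,n}z_n$ converge almost everywhere as $N\to\infty$.

## B. Technical lemmas

A *needle* is a finite sequence $x_0,\dots,x_k\in\mathcal X$ with positive log-concave weights $w_0,\dots,w_k$.

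**Lemma 1 (Discrete needles).** *Let $M>0$ and $0<\delta<1$. Let $\Psi(x,t)$ be Borel in $x$, and convex and continuously differentiable in $t$. Suppose that $\Psi(\cdot,0)$ and $\partial_t\Psi$ are bounded, and that each $\Psi(x,\cdot)$ has a minimizer in $[-M,M]$. Then there are a model $g$ with $|g|\le M$ and a measure $\mathsf m$ on needles with the following properties.*

*(a) $|g(x)-g(y)|\le(1+\delta)\gamma$ whenever $\|x-y\|\le(1-\delta)\epsilon$.*

*(b) $\int\varphi\,d\mu=\int\sum_iw_i\varphi(x_i)\,d\mathsf m$ for every bounded Borel $\varphi$.*

*(c) On almost every needle, $\|x_{j+1}-x_j\|\le\epsilon$ and $g(x_j)-g(x_{j+1})>\gamma$ for all $j<k$.*

*(d) Put $\sigma_i=-\partial_t\Psi(x_i,g(x_i))$ and $q_j=\sum_{i\le j}w_i\sigma_i$. On almost every needle, $q_j\ge0$ for all $j$, and $q_k=0$.*

By (d), summation by parts gives, for any real numbers $z_i$,
$$\sum_{i=0}^kw_i\sigma_iz_i=\sum_{j<k}q_j(z_j-z_{j+1}).\tag{3}$$

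To turn (a) into exact fairness, fix $x_*\in\mathcal X$ and put $H_\delta x=x_*+(1-\delta)(x-x_*)$. Then
$$\tilde g=(1+\delta)^{-1}\,g\circ H_\delta\quad\text{is everywhere fair.}\tag{4}$$
Dilations are continuous in $L^1(\mathbb R^d)$. Hence, as $\delta\to0$, the law of $(H_\delta X,Y)$ tends to that of $(X,Y)$ in total variation, and $f(H_\delta X)\to f(X)$ in probability for each bounded model $f$.

For the next lemma, let
$$\Delta(a,b)=\max\{\ell(b)-\ell(a),\ \ell(-b)-\ell(-a)\}$$
be the largest increase in loss when a score moves from $a$ to $b$. An index $j$ is a *drop* of a real sequence $(a_i)$ if $a_j-a_{j+1}>\gamma$.

**Lemma 2 (Removing drops).** *Let $w_0,\dots,w_k$ be positive and log-concave with sum $W$, and let $a_0,\dots,a_k\in\mathbb R$. Let $\beta$ be the total weight of the union of the sets $\{j,j+1\}$ over all drops $j$. For every $L\ge1$, there is a sequence $(u_i)$ without drops such that*
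$$\sum_iw_i\Delta(a_i,u_i)\le C_L\beta+2e^{-L}W.$$

The last lemma is a discrete form of the isoperimetric inequality of Dyer and Frieze (1991).

**Lemma 3.** *If $w_0,\dots,w_k$ is positive and log-concave and $0\le j<k$, then*
$$\min\Big\{\sum_{i\le j}w_i,\ \sum_{i>j}w_i\Big\}\le\frac{k+1}4\,(w_j+w_{j+1}).$$

## C. Proofs

### Proof of Lemma 1

**Step 1: the model $g$.** Let $\chi$ be a smooth compactly supported probability density that vanishes outside $\{\|u\|\le\delta\epsilon/4\}$. Put
$$h(v)=\gamma+a(1+|v|^2)+N\int\big(\|v-u\|-(1-\delta/2)\epsilon\big)_+\chi(u)\,du.$$
This function is smooth, strongly convex and larger than $\gamma$. In particular, $\nabla h$ is a diffeomorphism of $\mathbb R^d$. Choose $a>0$ small and $N$ large, so that
$$\begin{aligned}h(v)&\le(1+\delta)\gamma&&\text{if }v\in\mathcal X-\mathcal X\text{ and }\|v\|\le(1-\delta)\epsilon,\\ h(v)&>2M&&\text{if }\|v\|>\epsilon.\end{aligned}\tag{5}$$

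Let $\mathcal G$ be the convex set of models satisfying $g(x)-g(y)\le h(y-x)$ for all $x,y\in\mathcal X$. Each member is bounded. Take a minimizing sequence in $\mathcal G$ for $J(g)=\int\Psi(x,g(x))\,d\mu$. Clipping to $[-M,M]$ preserves $\mathcal G$ and does not increase $J$. By (F4) and convexity, we may also assume that the sequence converges almost everywhere. Its pointwise upper limit $g$ belongs to $\mathcal G$, satisfies $|g|\le M$ and minimizes $J$. Property (a) follows from (5).

Put $\sigma(x)=-\partial_t\Psi(x,g(x))$. First-order optimality gives
$$\int\sigma g'\,d\mu\le\int\sigma g\,d\mu\qquad\text{for all }g'\in\mathcal G.\tag{6}$$
Taking $g'=g\pm1$ shows that $\int\sigma\,d\mu=0$.

Define the continuous cost
$$\rho(x,y)=\min_{k\in\{1,2,\dots\}}k\,h\big((y-x)/k\big).$$
Convexity of $h$ gives the triangle inequality for $\rho$. Dividing segments into equal parts shows that a model $g'$ lies in $\mathcal G$ if and only if $g'(x)-g'(y)\le\rho(x,y)$ for all $x,y$.

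**Step 2: tight constraints.** Define
$$g^+(x)=\inf_{y\in\mathcal X}\{g(y)+h(y-x)\},\qquad g^-(y)=\sup_{x\in\mathcal X}\{g(x)-h(y-x)\}.$$
Then $g^-\le g\le g^+$. Since $\nabla^2h$ is bounded on $\mathcal X-\mathcal X$, (F1) applies to $g^+$ and $-g^-$ on a common set $\Omega\subset\operatorname{int}\mathcal X$. For $x\in\Omega$, put
$$V(x)=(\nabla h)^{-1}(-\nabla g^+(x)),\qquad T_ix=x+iV(x).$$

Suppose that $x\in\Omega$, $y\in\mathcal X$ and an integer $k\ge1$ satisfy
$$g(x)-g(y)=k\,h\big((y-x)/k\big).\tag{7}$$
Dividing the segment from $z$ to $y$ into $k$ parts gives $g^+(z)\le g(y)+kh((y-z)/k)$ for all $z\in\mathcal X$. Equality holds at $z=x$, because $g\le g^+$. Comparing first and second derivatives at $x$ yields
$$V(x)=(y-x)/k,\qquad\nabla^2g^+(x)\preceq B/k,\quad\text{where }B=\nabla^2h(V(x)).$$
The matrix $DV(x)=-B^{-1}\nabla^2g^+(x)$ is similar to $-B^{-1/2}\nabla^2g^+(x)B^{-1/2}$. Its eigenvalues $\lambda_1,\dots,\lambda_d$ are therefore real and at least $-1/k$. It follows that
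$$\det DT_i(x)=\prod_{l=1}^d(1+i\lambda_l)\tag{8}$$
is positive for $0\le i<k$, non-negative for $i=k$, and log-concave in $i$ on this range.

**Step 3: the needles.** For $x,y\in\Omega$, write $x\to y$ if $g(x)-g(y)=h(y-x)$. Step 2 gives $y=T_1x$, so each point has at most one successor. Also, $z\mapsto g(x)-h(z-x)$ touches $g^-$ from below at $y$. Thus $\nabla g^-(y)=-\nabla h(y-x)$, so each point has at most one predecessor.

Each arrow lowers $g$ by more than $\gamma$. Hence $\Omega$ is partitioned into maximal chains of bounded length, with singletons allowed. If $x\to y\to z$, then
$$h(y-x)+h(z-y)=g(x)-g(z)\le2h\big((z-x)/2\big),$$
and strict convexity forces $y-x=z-y$. A chain with $k$ arrows starting at $x$ is therefore $x_i=T_ix$, $0\le i\le k$.

Let $\Omega_k$ be the set of starting points of maximal chains with $k$ arrows. It is Borel, by the formulas for the successor and the predecessor. The map $T_i$ is injective on $\Omega_k$ for $i\le k$, and the sets $T_i(\Omega_k)$ partition $\Omega$. By (F2),
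$$\int\varphi\,d\mu=\sum_k\int_{\Omega_k}\sum_{i=0}^k\varphi(T_ix)\,w_i(x)\,dx,\qquad w_i(x)=p(T_ix)\det DT_i(x).\tag{9}$$
This is (b), with $\mathsf m$ given by Lebesgue measure on the starting points.

For $k\ge1$, the endpoints of a chain satisfy (7). By (8) and log-concavity of $p$, the weights are log-concave and positive, except that $w_k$ may vanish. Property (c) follows from (5), since $\gamma<h(x_{j+1}-x_j)=g(x_j)-g(x_{j+1})\le2M$.

**Step 4: balance.** Apply (F3) to the measures $\sigma_+\mu$ and $\sigma_-\mu$ with the cost $\rho$, obtaining $\pi,u,v$. Put $\bar u(x)=\min_y\{v(y)+\rho(x,y)\}$, so that $\bar u\ge u$. Define $g'=\bar u$ on $\{\sigma\ge0\}$ and $g'=\min(\bar u,v)$ on $\{\sigma<0\}$. By the triangle inequality,
$$g'(x)\le\bar u(x)\le\rho(x,y)+\min\{\bar u(y),v(y)\}\le\rho(x,y)+g'(y).$$
So $g'\in\mathcal G$, and (6) gives
$$\int\rho\,d\pi\le\int\sigma g'\,d\mu\le\int\sigma g\,d\mu=\int\big(g(x)-g(y)\big)\,d\pi\le\int\rho\,d\pi.$$
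Thus $\pi$-almost every pair $(x,y)$ lies in $\Omega^2$ and satisfies (7) for some $k$.

By (F2), the set of $x\in\Omega$ for which $\det DT_i(x)\ne0$ and $T_ix\in\mathcal X\setminus\Omega$ for some integer $i$ is null. By (8), the intermediate points $T_ix$, $0<i<k$, therefore lie in $\Omega$ for $\pi$-almost every pair. Equality (7) forces each of the $k$ steps to be tight. Hence $y$ comes after $x$ on the same chain, $\pi$-almost everywhere.

Now fix $j\le k$ and a Borel set $E\subset\Omega_k$, and put $E_j=\bigcup_{i\le j}T_i(E)$. This set is Borel, since injective Borel images of Borel sets are Borel. For $\pi$-almost every pair, $y\in E_j$ implies $x\in E_j$, and the converse holds when $j=k$. By (9),
$$\int_Eq_j\,dx=\int_{E_j}\sigma\,d\mu=\pi(x\in E_j)-\pi(y\in E_j)\ge0,$$
with equality when $j=k$. Since $E$ is arbitrary, (d) follows.

Finally, delete the last point of a chain if its weight is zero. This does not affect (b), (c) or (d). ∎

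### Proof of Lemma 2

The function $\Delta$ is non-negative and satisfies the triangle inequality. It also satisfies
$$\Delta(a,b)\le e^{-b}\ \text{ if }b\le a,\qquad\Delta(a,b)\le e^{b}\ \text{ if }b\ge a,\qquad\Delta(a,b)\le|b|+\log2.$$
Put $c_j=\log(w_{j+1}/w_j)$ and $\beta_j=w_j+w_{j+1}$. Log-concavity gives
$$w_i\le w_je^{c_j(i-j)}\qquad\text{for all }i.\tag{10}$$

Call a drop $j$ *left* if $c_j\ge\gamma/2$, *right* if $c_j\le-\gamma/2$, and *central* otherwise. Each operation below removes specified drops and creates none, because the minimum or maximum of two sequences without a drop at $i$ has no drop at $i$. The cost bounds hold for any current sequence, so the operations can be applied successively and their costs added.

*Central drops.* For a central drop $j$, replace $a_i$ by $\min\{a_i,\gamma(j-i)\}$ for $i\le j$, and by $\max\{a_i,\gamma(j-i)\}$ for $i>j$. This removes the drop at $j$. By (10), the cost is at most
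$$\sum_iw_ie^{-\gamma|i-j|}\le\frac{\beta_j}{1-e^{-\gamma/2}}\le(1+2/\gamma)\beta_j.$$
Each index is an endpoint of at most two drops. All central drops together therefore cost at most $(2+4/\gamma)\beta$.

*Left drops.* Let $j$ be the last left drop, and put
$$c=c_j,\qquad\bar c=\max(c,\gamma),\qquad t=(1-\gamma/\bar c)L+\log L.$$
Replace $a_i$ by $-t$ for $i\le j$, and by $\max\{a_i,-t-\gamma(i-j)\}$ for $i>j$. This removes all left drops.

By (10), $\sum_{i\le j}w_i\le w_j/(1-e^{-c})=\beta_j/(2\sinh c)$. Since $2\sinh c\ge\gamma$, the indices $i\le j$ cost at most
$$\frac{\beta_j(t+\log2)}{2\sinh c}\le\beta_j\Big(\kappa_\gamma L+\frac{\log(2L)}\gamma\Big).$$
The other indices cost at most $\sum_{n\ge1}w_{j+n}e^{-t-\gamma n}$. For $n\le L/\bar c$, each term is at most $w_je^{(\bar c-\gamma)n-t}\le w_j/L$, and there are at most $L/\gamma$ such terms. For $n>L/\bar c$, we have $e^{-t-\gamma n}\le e^{-L}$. The whole operation thus costs at most
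$$\beta_j\Big(\kappa_\gamma L+\frac{\log L+2}\gamma\Big)+e^{-L}W.\tag{11}$$

*Right drops.* The reflection $(a_i,w_i)\mapsto(-a_{k-i},w_{k-i})$ exchanges left and right drops and preserves costs. So all right drops can be removed at cost (11), with $j$ replaced by the first right drop $j'$.

If $j$ and $j'$ both exist, then $j<j'$. Unless $j'=j+1$, the endpoints used by the left and right operations are distinct and have total weight at most $\beta$. Adding the costs then proves the lemma.

If $j'=j+1$, then $w_i\le w_{j+1}e^{-\gamma|i-j-1|/2}$ for all $i$, so $W\le(2+4/\gamma)\beta$. In this case $u\equiv0$ costs at most $W\log2\le C_L\beta$. ∎

### Proof of Lemma 3

Let $m$ be the minimum in the statement. By reflection, assume $c=\log(w_{j+1}/w_j)\ge0$. If $c=0$, then (10) gives $m\le(k+1)w_j/2$, as required.

If $c>0$, put $b=(w_j+w_{j+1})/(2\sinh c)$ and $z=m/b$. Summing (10) on each side of the cut gives
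$$z\le1-e^{-c(j+1)},\qquad z\le e^{c(k-j)}-1.$$
Hence $c(k+1)\ge\log\frac{1+z}{1-z}\ge2z$. Therefore $m\le bc(k+1)/2\le(k+1)(w_j+w_{j+1})/4$. ∎

### Proof of Theorem 1

Fix $M>0$, and let $f_M$ be $f$ clipped to $[-M,M]$. Then $\omega_{f_M}\le\omega_f$ and $R(f_M)\le R(f)+e^{-M}$. Put $\theta=1/(1+e^M)$, $\eta_M=\theta+(1-2\theta)\eta$ and
$$\Psi(x,t)=\frac{p_X(x)}{p(x)}\big\{\eta_M(x)\ell(t)+(1-\eta_M(x))\ell(-t)\big\}.$$
This satisfies the hypotheses of Lemma 1. Write $J(u)=\int\Psi(x,u(x))\,d\mu$. Since $\ell(-t)-\ell(t)=t$ and $|\eta_M-\eta|\le\theta$, we have $|J(u)-R(u)|\le Me^{-M}$ whenever $|u|\le M$.

Take $g$ from Lemma 1, and fix a needle satisfying (c) and (d). Apply Lemma 2 to $a_i=f_M(x_i)$ to obtain $(u_i)$. By (c), both endpoints of every drop of $(a_i)$ lie in $S_f$, and $z_i=g(x_i)-u_i$ is decreasing. Convexity and (3) give
$$\sum_iw_i\{\Psi(x_i,u_i)-\Psi(x_i,g(x_i))\}\ge\sum_iw_i\sigma_iz_i\ge0.$$
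Moreover, $\Psi(x_i,u_i)-\Psi(x_i,a_i)\le\Lambda\Delta(a_i,u_i)$. Hence
$$\sum_iw_i\{\Psi(x_i,g(x_i))-\Psi(x_i,f_M(x_i))\}\le\Lambda\sum_iw_i\{C_L\mathbf 1_{S_f}(x_i)+2e^{-L}\}.$$
This inequality no longer involves $(u_i)$, so no measurable selection is needed. Integrating it by (b) and using $\mu\le P_X$, we obtain
$$R(g)\le R(f)+\Lambda\{C_L\phi(f)+2e^{-L}\}+(2M+1)e^{-M}.$$

The model $\tilde g$ in (4) is everywhere fair. By the total variation convergence noted after (4), $R(\tilde g)-R(g)\to0$ as $\delta\to0$, uniformly over models with $|g|\le M$. Letting $\delta\to0$ and then $M\to\infty$ proves the first claim. The choice $L=\log(\gamma/\alpha)$ gives (2). ∎

### Proof of Theorem 2

**Step 1: the problem.** Let $c>\gamma$ attain the maximum defining $\kappa_\gamma$. For $s>2$, let $Q_0=[0,s]^2$, and let $N_0$ be the set of points within distance 1 of its boundary. Write $I(E)=\int_Ee^{-cz_1}\,dz$. Then
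$$I(Q_0)=\frac{s(1-e^{-cs})}c,\qquad I(N_0)\le\frac{2(s+2)(1+e^{-cs})\sinh c+4e^c}{c}.$$
Fix $s$ so large that
$$\frac{I(Q_0)}{I(N_0)}>\frac{1-\xi}{2\sinh c}.\tag{12}$$
Then fix an integer $r\ge2$ such that
$$r\,\frac\pi{16}\,e^{-c(2s+1)}>A\,I(N_0).\tag{13}$$
Below, $t\to\infty$, and implied constants may depend on $\gamma,A,s,r$.

Let $X$ have the log-concave density $Z_te^{-c|x|}$ on the disc $|x|\le2t$. The normalizer $Z_t$ has a positive limit. Let $Q_1=(t,0)+Q_0$, and let $Q_1,\dots,Q_r$ be its images under the powers of $O$. They are disjoint for large $t$. Put
$$m=\mathbf P(X\in Q_1),\qquad\alpha=\mathbf P(X\in(t,0)+N_0).$$
Since $|(t,0)+z|=t+z_1+o(1)$ uniformly for bounded $z$,
$$m=Z_te^{-ct}\{I(Q_0)+o(1)\},\qquad\alpha=Z_te^{-ct}\{I(N_0)+o(1)\}.\tag{14}$$
The number $\alpha$ is continuous in $t$ and tends to zero, so every small value occurs. Set $\eta=1-m^2$ on $\bigcup_jQ_j$ and $\eta=m^2$ elsewhere. This gives (i).

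**Step 2: a good UIF model.** Let $f_0=0$ on $Q_1$ and $f_0(x)=\gamma|x|-ct$ elsewhere. Violations occur only in $(t,0)+N_0$, so $\phi(f_0)\le\alpha$. Its risk consists of four parts.

- The set $Q_1$ contributes $m\log2$.
- Negative labels outside $Q_1$ contribute at most $Z_te^{-ct}\int e^{-(c-\gamma)|x|}\,dx=O(m)$.
- Positive labels outside all the squares contribute $O(m^2t)$.
- Positive labels in $Q_2,\dots,Q_r$ contribute at most $(r-1)m\{(c-\gamma)t+\log2\}$.

Thus
$$R^\star_\alpha\le(r-1)m(c-\gamma)t+O(m).\tag{15}$$

**Step 3: convexity forces symmetry.** Let $f_n\in\mathcal C$ be a minimizing sequence with $\limsup_n\phi(f_n)\le A\alpha$. Interleave it with $f_n\circ O$ to form another minimizing sequence $g_n\in\mathcal C$. The function
$$\Theta(a,b)=\tfrac12\ell(a)+\tfrac12\ell(b)-\ell\big(\tfrac{a+b}2\big)$$
is continuous, positive for $a\ne b$, and unchanged when both arguments are negated. Since $\mathcal C$ is convex,
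$$\mathbf E\,\Theta(g_n(X),g_{n'}(X))\le\tfrac12R(g_n)+\tfrac12R(g_{n'})-\inf_{\mathcal C}R\longrightarrow0.$$
Also $R(g_n)\ge m^2\mathbf E|g_n(X)|$, so the variables $g_n(X)$ are tight. They are therefore Cauchy in probability. Their limit $f$ satisfies $f=f\circ O$ almost everywhere, and Fatou's lemma gives $R(f)\le\inf_{\mathcal C}R$.

After passing to a subsequence, choose an $O$-invariant Borel set $G$ of full measure on which $f_n\to f$ and $f=f\circ O$. The set
$$S=\{x\in G:\ |f(x)-f(v)|>\gamma\text{ for some }v\in G\text{ with }|x-v|\le1\}$$
is $O$-invariant. Each of its points satisfies $\omega_{f_n}>\gamma$ for all large $n$. Hence $\mathbf P(X\in S)\le A\alpha$.

**Step 4: the symmetric model rises slowly.** For large $t$, every disc of the following two types meets $G\setminus S$.

- *Radius $1/t$, with centre in $\{|x|\le t-\sqrt t\}$.* Its probability is at least a constant times $t^{-2}e^{-ct+c\sqrt t}$, which exceeds $A\alpha$.
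- *Radius $1/4$, with centre in $\{t/2\le|x|\le t+2s\}$.* Its $r$ rotations are disjoint and have total probability greater than $A\alpha$, by (13) and (14). If the disc missed $G\setminus S$, all its rotations would too.

Let $x,y\in G$ with $|x|\le1/4$ and $y\in\bigcup_jQ_j$, so that $t\le|y|\le t+2s$. Along the segment from $0$ to $y$, place discs of the first type with centres $1-2/t$ apart, starting at $0$ and continuing as far as that type allows. Then place discs of the second type with centres $1/2$ apart, until a centre is within $1/2$ of $y$. Choose a point of $G\setminus S$ in each disc.

This gives a path from $x$ to $y$ with at most $t+3\sqrt t$ steps for large $t$. Every step has length at most 1, has both endpoints in $G$, and has an endpoint outside $S$. Therefore
$$f(y)\le f(x)+\gamma(t+3\sqrt t).\tag{16}$$

**Step 5: the risk.** Let $a=\inf\{f(x):x\in G,\ |x|\le1/4\}$, which is finite by (16). Put
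$$P_0=\mathbf P(|X|\le1/4,\ Y=-1),\qquad m'=rm(1-m^2).$$
The number $P_0$ is bounded away from zero, and $m'<P_0$ for large $t$. Using $\ell(z)\ge-z$ on the squares, we obtain
$$R(f)\ge P_0\log(1+e^a)-m'a-m'\gamma(t+3\sqrt t).$$
The minimum over $a$ of the first two terms is $P_0$ times the binary entropy of $m'/P_0$. It is at least $m'\log(P_0/m')=m'\{ct+O(1)\}$. Hence
$$R(f)\ge rm(c-\gamma)t-O(m\sqrt t).$$
Subtracting (15) and using (14) gives
$$\inf_{\mathcal C}R-R^\star_\alpha\ge\left\{\frac{I(Q_0)}{I(N_0)}\Big(1-\frac\gamma c\Big)+o(1)\right\}\alpha\log\frac1\alpha.$$
The error term does not depend on $\mathcal C$. By (12), this proves (ii). ∎

### Proof of Theorem 3

Put $B=\Lambda K\phi(f)/2$.

**Step 1: approximate agreement.** Fix $n\ge1$. Apply Lemma 1 with $M=F$ and
$$\Psi(x,t)=\int_0^{t-f(x)}\max\{-1,\min\{1,3nz\}\}\,dz.$$
Then $\sigma_i$ is $3n\{f(x_i)-g(x_i)\}$ clipped to $[-1,1]$. By (c), almost every needle has $k\gamma<2F$, so $k+1\le K$. Since $|\sigma_i|\le1$ and $q_k=0$, Lemma 3 gives $0\le q_j\le K(w_j+w_{j+1})/4$. By (3),
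$$\sum_iw_i\sigma_i^2\le\frac K4\sum_{j<k}(w_j+w_{j+1})(\sigma_j-\sigma_{j+1})_+.$$

If $\sigma_j>\sigma_{j+1}$, then $f(x_j)-f(x_{j+1})>g(x_j)-g(x_{j+1})>\gamma$, so both points lie in $S_f$. Also $(\sigma_{i-1}-\sigma_i)_++(\sigma_i-\sigma_{i+1})_+\le2$ for each $i$. The right-hand side is therefore at most $(K/2)\sum_iw_i\mathbf 1_{S_f}(x_i)$. Integrating by (b) yields
$$\mathbf P\big(|f(X)-g(X)|\ge1/(3n)\big)\le\Lambda\cdot\frac K2\,\mu(S_f)\le B.$$
For small enough $\delta$, (4) and the convergence statements following it give an everywhere fair model $g_n$ with $|g_n|\le F$ and
$$\mathbf P(|f(X)-g_n(X)|>1/n)\le B+1/n.$$

**Step 2: exact agreement.** Let $U_n=\{g_n<f-1/n\}$ and $D_n=\{g_n>f+1/n\}$. By (F4), there are finite convex weights $\lambda_{N,n}$, supported on $n\ge N$, such that almost surely
$$\sum_n\lambda_{N,n}\mathbf 1_{U_n}\to u,\qquad\sum_n\lambda_{N,n}\mathbf 1_{D_n}\to v.$$
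Here $u+v\le1$ and $\mathbf E(u+v)\le B$. For $0<\theta<1$, define the weighted quantiles
$$g_N^\theta(x)=\min\Big\{z:\sum_n\lambda_{N,n}\mathbf 1\{g_n(x)\le z\}\ge\theta\Big\},\qquad g^\theta=\limsup_Ng_N^\theta.$$
The inequalities $g_n(x)\le g_n(y)+\gamma$ pass to quantiles and to upper limits. So each $g^\theta$ is an everywhere fair model bounded by $F$.

At a point where the two limits exist and $u(x)<\theta<1-v(x)$, we have $|g_N^\theta(x)-f(x)|\le1/N$ for large $N$. Hence $g^\theta(x)=f(x)$. Moreover,
$$\int_0^1\mathbf P\big(\theta\notin(u(X),1-v(X))\big)\,d\theta=\mathbf E(u+v)\le B.$$
Some $\theta$ therefore satisfies $\mathbf P(g^\theta(X)\ne f(X))\le B$.

**Step 3: sharpness.** Let $K\ge2$ and $\epsilon=1$. Let $X$ be uniform on $[-K,K]$, and take $f=F\operatorname{sign}x$, so that $\phi(f)=1/K$. For $-(K-1)<x<0$, the scores at $x$ and $x+K-1$ differ by $2F>(K-1)\gamma$. An everywhere fair model must change at least one of these two scores. It therefore differs from $f$ with probability at least $(K-1)/(2K)=(K-1)\phi(f)/2$. ∎

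## References

Bendekgey, H., Sudderth, E., 2021. Scalable and stable surrogates for flexible classifiers with fairness constraints. *NeurIPS*.

Bernard, P., Buffoni, B., 2007. Weak KAM pairs and Monge–Kantorovich duality. *Advanced Studies in Pure Mathematics* 47.

Chakrabarty, D., Seshadhri, C., 2013. Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids. *STOC*.

Dwork, C., Hardt, M., Pitassi, T., Reingold, O., Zemel, R., 2012. Fairness through awareness. *ITCS*.

Dyer, M., Frieze, A., 1991. Computing the volume of convex bodies: a case where randomness provably helps. *Proceedings of Symposia in Applied Mathematics* 44.

Federer, H., 1969. *Geometric Measure Theory*. Springer.

Gangbo, W., McCann, R.J., 1996. The geometry of optimal transportation. *Acta Mathematica* 177.

Jha, M., Raskhodnikova, S., 2013. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing* 42.

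Khatti, Z., Robinson, D.P., Curtis, F.E., 2025. Fair supervised learning through constraints on smooth nonconvex unfairness-measure surrogates. arXiv:2505.15788.

Kim, K., Ohn, I., Kim, S., Kim, Y., 2022. SLIDE: a surrogate fairness constraint to ensure fairness consistency. arXiv:2202.03165.

Klartag, B., 2017. Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society* 249. arXiv:1408.6322.

Lohaus, M., Perrot, M., von Luxburg, U., 2020. Too relaxed to be fair. *ICML*.

Lovász, L., Simonovits, M., 1993. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4.

McCann, R.J., 1997. A convexity principle for interacting gases. *Advances in Mathematics* 128.

Nemirovski, A., Shapiro, A., 2006. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17.

Ohta, S., 2018. Needle decompositions and isoperimetric inequalities in Finsler geometry. *Journal of the Mathematical Society of Japan* 70. arXiv:1506.05876.

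Rothblum, G.N., Yona, G., 2018. Probably approximately metric-fair learning. *ICML*. arXiv:1803.03242.

Song, C., Yang, Y., Chang, X., Lu, X., Liu, Y., 2026. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.

Villani, C., 2009. *Optimal Transport: Old and New*. Springer.

Yao, W., Zhou, Z., Li, Z., Han, B., Liu, Y., 2024. Understanding fairness surrogate functions in algorithmic fairness. *Transactions on Machine Learning Research*. arXiv:2310.11211.

Yurochkin, M., Sun, Y., 2020. SenSeI: sensitive set invariance for enforcing individual fairness. arXiv:2006.14168.
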